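# Polynomially Many Source Tasks Suffice for Transfer with Successor Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized policy improvement (GPI) with successor features turns the solutions of $n$ source tasks into a policy for any reward that is linear in $d$ features. Its standard guarantee depends on the distance to the nearest source, so covering all tasks takes exponentially many sources. We replace that distance by the *tree distance*, which is never larger and uses all the sources together. For every configuration of tasks, it determines the worst-case loss of GPI up to a factor $2/\gamma^2$, where $\gamma$ is the discount factor. For $\gamma\ge 1/2$ we then find the best guarantee attainable with $n$ sources, up to absolute constants. With the number of actions $A$, the discount and a small accuracy fixed, the number of sources needed is $\Theta(d)$ if $\gamma^2A<1$, $\Theta(d\log^2d)$ if $\gamma^2A=1$, and $\Theta(d^{\log A/(2\log(1/\gamma))})$ if $\gamma^2A>1$. One random set of sources of this size works simultaneously for every environment, target task and state.

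## 1 Introduction

A reinforcement learning (RL) agent often faces many tasks in the same environment. A delivery robot moves through the same streets every day, while the importance of each parcel, deadline and battery charge keeps changing. Such an agent would like to solve a limited number of tasks in advance and handle the rest by reusing those solutions.

Barreto et al. [1] showed how to do this when rewards are linear in $d$ features. The agent stores the *successor features* (SFs) of the policies it has learned and combines them through *generalized policy improvement* (GPI). Their transfer theorem bounds the resulting loss by the distance from the new task to the closest solved one. The guarantee holds at every state and is independent of the dynamics. Its weakness is dimensional: placing a source near every task requires a number of sources exponential in $d$.

This raises two questions. Which property of the task vectors governs the worst-case loss of GPI? And how many tasks must be solved to make that loss uniformly small?

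We answer both, starting from the observation that an environment with $A$ actions can separate policies only gradually. After $k$ decisions, a suitable coupling leaves the source policies in at most $A^k$ groups. Within a group, the discrepancies between source and target rewards can cancel. By the time all the policies have separated, discounting has made the remaining rewards small.

We capture this effect in a *tree distance* and prove that it can replace the nearest-task distance in the theorem of [1], with no change to the algorithm. A converse shows that it has the right order for every configuration of tasks. We then optimize it over the sources, and find that the number of tasks to be solved is polynomial in $d$, with a transition at $\gamma^2A=1$.

## 2 Background and problem formulation

An *environment* consists of a finite state space $\mathcal S$, an action set $\mathcal A=\{1,\dots,A\}$ with $A\ge2$, dynamics $P(\cdot|s,a)$, a discount $\gamma\in(0,1)$, and expected one-step features $\phi(s,a)\in\mathbb R^d$ with $d\ge2$. We write $\|\cdot\|$ for the Euclidean norm and $\phi_{\max}=\max_{s,a}\|\phi(s,a)\|$. A *task* is a vector $w\in\mathbb R^d$, with reward $\phi(s,a)^\top w$. The SFs and action values of a policy $\pi$ are

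$$\psi^\pi(s,a)=\mathrm E^\pi\Big[\sum_{k\ge0}\gamma^k\phi(s_k,a_k)\,\Big|\,s_0=s,\ a_0=a\Big],\qquad Q^\pi_w(s,a)=\psi^\pi(s,a)^\top w.$$

The optimal action-value function of task $w$ is $Q_w^*$.

The agent has deterministic stationary optimal policies $\pi_1,\dots,\pi_n$ for *sources* $w_1,\dots,w_n$. Given a *target* $w$ and approximations with $|\tilde Q_w^{\pi_j}-Q_w^{\pi_j}|\le\epsilon$ everywhere, it follows a GPI policy

$$\pi(s)\in\arg\max_a\max_j\tilde Q_w^{\pi_j}(s,a).\tag{1}$$

Theorem 2 of [1] states that, for all $(s,a)$,

$$Q^*_w(s,a)-Q^\pi_w(s,a)\le\frac{2}{1-\gamma}\Big(\phi_{\max}\min_j\|w-w_j\|+\epsilon\Big).\tag{2}$$

To describe the best possible guarantee of this kind, fix $d$, $A$, $\gamma$ and the sources, and define

$$\ell(w)=\sup\ (1-\gamma)\big(Q^*_w(s,a)-Q^\pi_w(s,a)\big).$$

The supremum runs over environments with $\phi_{\max}\le1$, optimal source policies, GPI policies with $\epsilon=0$, and pairs $(s,a)$. The best guarantee available from $n$ sources is

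$$L(n,d)=\inf_{w_1,\dots,w_n}\ \sup_{\|w\|=1}\ell(w).$$

Logarithms are natural. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

## 3 Tree distance

Let $x=(x_1,\dots,x_n)$ be a tuple of vectors in $\mathbb R^d$. A *labelling* $\sigma$ gives each index $j$ an infinite word $\sigma_j$ over $\mathcal A$. For a finite word $u$, the *cell* $B_u$ is the set of indices whose word starts with $u$. Define

$$S_k(x,\sigma)=\sum_{u\in\mathcal A^k}\Big\|\sum_{j\in B_u}x_j\Big\|,\qquad \|x\|_T=\sup_\sigma\ (1-\gamma)\sum_{k\ge0}\gamma^kS_k(x,\sigma).$$

We call $\|\cdot\|_T$ the *tree norm*. The triangle inequality gives

$$\Big\|\sum_jx_j\Big\|=S_0\le S_1\le S_2\le\dots\le\sum_j\|x_j\|,\tag{3}$$

so $\|x\|_T$ lies between the norm of the sum and the sum of the norms.

The *tree distance* from a target to the sources is

$$D(w)=\inf_{\mu,\,c}\ \big\|(c_jw_j-\mu_jw)_{j=1}^n\big\|_T,\tag{4}$$

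where $\mu$ is a probability vector and $c_j\ge0$. Thus the target is divided into shares $\mu_jw$, and each share is matched with a multiple of one source.

Using a single source, or taking $c=0$, shows that

$$D(w)\le\min\Big\{\|w\|,\ \min_j\|w-w_j\|\Big\}.\tag{5}$$

The function $D$ is positively homogeneous, and adding sources cannot increase it. It is also $1$-Lipschitz, because $\|(\mu_jv)_j\|_T=\|v\|$ by (3).

## 4 Transfer via tree distance

We first treat a given set of sources and then turn to choosing them. All proofs appear in the supplementary material.

### 4.1 Generalized policy improvement with given sources

**Theorem 1 (Tree-distance bound).** *In every environment, the GPI policy (1) satisfies, for all $(s,a)$,*

$$Q^*_w(s,a)-Q^\pi_w(s,a)\le\frac{2\gamma}{1-\gamma}\big(\phi_{\max}D(w)+\epsilon\big).$$

By (5), this implies (2). The next result shows that little room remains, even if GPI is replaced by another method. A *zero-shot rule* receives $\phi$, the task vectors, the source policies and their exact SFs at all state-action pairs, but not $P$. It outputs a policy, which may be randomized and history-dependent.

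**Theorem 2 (Converse).** *For all sources and every unit target $w$,*

$$\gamma^3D(w)\le\ell(w)\le2\gamma D(w).$$

*If GPI is replaced in the definition of $\ell(w)$ by any zero-shot rule, the resulting loss is at least $\gamma^3D(w)/2$.*

### 4.2 Generalized policy improvement with well-chosen sources

From here on assume $\gamma\ge1/2$, and define

$$p=\frac{\log A}{\log(1/\gamma)}\ge1,\qquad G(m)=\int_0^1\min\{1,(my^2)^{-1/p}\}\,dy\quad(m\ge1).$$

The decreasing function $G$ measures how much cancellation is possible among $m$ sources. Explicitly,

$$G(m)=\frac{p\,m^{-1/p}-2m^{-1/2}}{p-2}\quad(p\ne2),\qquad G(m)=\frac{1+\frac12\log m}{\sqrt m}\quad(p=2).\tag{6}$$

**Theorem 3 (Random sources).** *Let $\eta\in(0,1]$, and let $N\ge d$ satisfy $G(N)^2\le p/d$. Draw $n\ge100\,e^{25p/\eta^2}N$ sources independently from $\mathcal N(0,I_d)$. With probability at least $1-2e^{-d}$, we have $D(w)\le\eta\|w\|$ for all $w\in\mathbb R^d$.*

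The event in this theorem concerns only the task vectors. Once it holds, Theorem 1 applies to all environments, targets and states at once. Together with a lattice construction for very large $n$, random sources give the optimal rate.

**Theorem 4 (Minimax rate).** *Let $R=p/(d\,G(n)^2)$. For all $n\ge1$, $d\ge2$, $A\ge2$ and $\gamma\in[1/2,1)$,*

$$L(n,d)\asymp n^{-1/(d-1)}\left(\min\Big\{1,\sqrt{p/d}\Big\}+\frac1{\sqrt{\log(2+R)}}\right).\tag{7}$$

*Moreover, there is a single environment with $\phi_{\max}\le1$ in which, for any $n$ nonzero sources and any optimal policies for them, GPI with $\epsilon=0$ loses at least $L(n,d)/(9(1-\gamma))$ on some unit target at some state-action pair.*

The last statement says that choosing the sources after seeing the environment does not improve the worst-case rate.

**Corollary 1.** *There is an absolute constant $\eta_0>0$ with the following property. Fix $A$, $\gamma\ge1/2$ and $\eta\in(0,\eta_0)$. As $d\to\infty$, the least $n$ with $L(n,d)\le\eta$ is*

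$$\Theta(d)\ \text{ if }\gamma^2A<1,\qquad\Theta(d\log^2d)\ \text{ if }\gamma^2A=1,\qquad\Theta(d^{p/2})\ \text{ if }\gamma^2A>1.$$

*The implied constants depend on $A$, $\gamma$ and $\eta$.*

Certifying the same accuracy through (2) takes at least $\eta^{-(d-1)}$ sources; see (13) in the supplement.

## 5 Examples

Take the target $w=e_d$ and the $n=2(d-1)$ sources $e_d\pm e_i$, $i<d$. Each source is at distance $1$ from the target, so (2) gives only the trivial bound $\ell(w)\le2$.

Now choose $c_j=\mu_j=1/n$ in (4). A cell with $b$ indices contributes at most $\sqrt b/n$, so $S_k\le\min\{1,\sqrt{A^k/n}\}$. Lemma 2(a) in the supplement gives $D(w)\le G(n)$. The loss therefore tends to zero polynomially in $d$, although no source approaches the target.

The improvement is a high-dimensional effect. When $d\le p$, (7) reduces to $n^{-1/(d-1)}$, the order already given by covering and (2). This is the case for the parameters of the four-room domain in [1], where $d=4$ and $p\approx27$. When $d\gg p$, even exponentially large libraries gain a factor of order $\sqrt{d/p}$ over (2).

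## 6 Related work

The closest result is (2), from Barreto et al. [1]. It has been extended to rewards outside the span of the features [2], to universal SF approximators [3], and to changing dynamics [4]. Each extension retains a nearest-source term. The proof of Theorem 1 works for any seminorm satisfying $|\phi(s,a)^\top x|\le\phi_{\max}\|x\|$. It therefore also sharpens the term $\min_j\|r_i-r_j\|_\infty$ in [2, Proposition 1].

Nemecek and Parr [5] use several sources at once, through the inequality $Q_w^*\le\sum_jc_jQ^*_{w_j}$ for $w=\sum_jc_jw_j$ with $c_j\ge0$. Kim et al. [6] treat general linear combinations. Alegre et al. [7] select sources using a bound equivalent to that of [5]. These certificates depend on values computed in the environment at hand, and can be smaller than a worst-case bound there. Our proof of Theorem 1 starts from the same optimality inequalities. What we add is a bound on the resulting gap in terms of the task vectors alone, its converse, and the consequences for library size.

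Small libraries are known under independence assumptions on the features [8]. For one environment and one initial distribution, classical polytope approximation [9] gives error of order $n^{-2/(d-1)}$ in fixed dimension. Theorem 4 concerns the stronger requirement in (2), that the same sources work at every state.

The coupling in Lemma 1 is the trajectory tree of Kearns, Mansour and Ng [10]. The exponent $p$ and the threshold $\gamma^2A=1$ also appear in Bubeck and Munos's analysis of open-loop planning [11], where the resource is simulator calls. The nested partitions in the tree norm resemble those of generic chaining [12], and our lattice construction uses randomized rounding [13].

## 7 Conclusion

The worst-case loss of GPI is governed by the tree distance from the target to the whole set of sources. This strengthens the transfer theorem of [1] and yields the minimax rate in $n$, $d$, $A$ and $\gamma\ge1/2$. In particular, uniform transfer requires only polynomially many solved tasks when the other parameters are fixed.

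The results are theoretical. The polynomial has high degree for long horizons, the prefactor in Theorem 3 is large, and we give no efficient method for computing $D$. Our lower bounds concern libraries of policies that are optimal for linear tasks, and leave other libraries open.

---

# Supplementary Material

This supplement proves the results of Section 4 in order. Each statement is recalled before its proof, and equation numbers continue from the main text.

## A Proofs of theoretical results

### A.1 The tree-distance bound

**Lemma 1.** *For any deterministic stationary policies $\pi_1,\dots,\pi_n$, any tuple $x$ and any $(s,a)$,*

$$\sum_j\psi^{\pi_j}(s,a)^\top x_j\le\frac{\phi_{\max}}{1-\gamma}\|x\|_T.$$

*Proof.* Attach a random state-action pair $X_u$ to each finite word $u$ as follows. Put $X_\emptyset=(s,a)$. Given $X_u$, draw $s_u\sim P(\cdot|X_u)$ with fresh randomness, and put $X_{ub}=(s_u,b)$ for every $b\in\mathcal A$.

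Policy $\pi_j$ determines a word $\sigma_j$, in which the letter following the prefix $u$ is $\pi_j(s_u)$. The pairs along this word have the law of a trajectory of $\pi_j$ from $(s,a)$. Hence

$$\sum_j\psi^{\pi_j}(s,a)^\top x_j=\mathrm E\sum_{k\ge0}\gamma^k\sum_{u\in\mathcal A^k}\phi(X_u)^\top\sum_{j\in B_u}x_j\le\phi_{\max}\,\mathrm E\sum_{k\ge0}\gamma^kS_k(x,\sigma).$$

The last sum is at most $\|x\|_T/(1-\gamma)$ for every realization. ∎

**Theorem 1.** *The GPI policy satisfies $Q^*_w-Q^\pi_w\le\frac{2\gamma}{1-\gamma}(\phi_{\max}D(w)+\epsilon)$ everywhere.*

*Proof.* Fix $(s,a)$, $\mu$ and $c$, and put $x_j=c_jw_j-\mu_jw$. Write $\psi_j=\psi^{\pi_j}(s,a)$, and let $\psi_*$ be the SFs at $(s,a)$ of an optimal policy for $w$. Optimality of $\pi_j$ gives $(\psi_j-\psi_*)^\top w_j\ge0$. Therefore

$$\sum_j\mu_j(\psi_*-\psi_j)^\top w\le\sum_j\psi_j^\top x_j-\psi_*^\top\sum_jx_j\le\frac{2\phi_{\max}}{1-\gamma}\|x\|_T,$$

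by Lemma 1 and (3). Let $Q_{\max}=\max_jQ_w^{\pi_j}$. Taking the infimum over $\mu$ and $c$ yields

$$Q_w^*-Q_{\max}\le\Delta:=\frac{2\phi_{\max}D(w)}{1-\gamma}\quad\text{everywhere.}$$

Let $U(s)=\max_aQ_{\max}(s,a)$, so that the optimal state value satisfies $V_w^*\le U+\Delta$. By (1) and the Bellman equations of the $\pi_j$,

$$U(s)\le Q_{\max}(s,\pi(s))+2\epsilon\le\phi(s,\pi(s))^\top w+\gamma\sum_{s'}P(s'|s,\pi(s))U(s')+2\epsilon.$$

Iterating gives $U\le V^\pi_w+2\epsilon/(1-\gamma)$. Finally,

$$Q_w^*(s,a)-Q_w^\pi(s,a)=\gamma\sum_{s'}P(s'|s,a)\big(V_w^*(s')-V_w^\pi(s')\big)\le\gamma\Big(\Delta+\frac{2\epsilon}{1-\gamma}\Big).\qquad∎$$

### A.2 The converse

For a unit target $w$, put $a_j=w_j^\top w$ and $J_+=\{j:a_j>0\}$. For $j\in J_+$ let $z_j=w_j/a_j-w$, which lies in $w^\perp$. Define

$$D'(w)=\min\Big\{1,\ \inf_\mu\|(\mu_jz_j)_{j\in J_+}\|_T\Big\},\tag{8}$$

where $\mu$ ranges over probability vectors on $J_+$ and $\inf\emptyset=\infty$. Taking $c_j=\mu_j/a_j$ in (4), and using (5), shows that $D\le D'$.

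**Theorem 2.** *For unit $w$, $\gamma^3D(w)\le\ell(w)\le2\gamma D(w)$, and every zero-shot rule has worst-case normalized loss at least $\gamma^3D(w)/2$.*

*Proof.* The upper bound is Theorem 1. We prove both lower bounds with $D'$ in place of $D$. In particular, we show

$$\ell(w)\ge\gamma^3D'(w).\tag{9}$$

We may assume $D'(w)>0$. Fix $0<\theta<D'(w)$. We build a region that is worthless for $w$, but that every source prefers to a prize with feature $\theta w$.

*Step 1: a random tree that attracts all sources.* A *decorated tree* $t$ assigns to each finite word $u$ a vector $f^t_u\in w^\perp$ of norm at most $1$, with only finitely many nonzero. Put

$$V_t(z)=(1-\gamma)\max_{\tau\in\mathcal A^{\mathbb N}}\sum_{k\ge0}\gamma^k(f^t_{\tau|k})^\top z,$$

where $\tau|k$ is the prefix of length $k$. We claim that some finitely supported random tree satisfies

$$\mathrm E\,V_t(z_j)>\theta\qquad\text{for all }j\in J_+.\tag{10}$$

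If $J_+$ is empty, use the zero tree. Otherwise, suppose the claim fails. The convex hull of the vectors $(V_t(z_j))_{j\in J_+}$ is then disjoint from the open convex set $\{y:y_j>\theta\text{ for all }j\}$. A separating hyperplane gives a probability vector $\mu$ with $\sum_j\mu_jV_t(z_j)\le\theta$ for every $t$.

Put $x_j=\mu_jz_j$. Since $\|x\|_T>\theta$, there are a labelling $\sigma$ and a depth $h$ with $(1-\gamma)\sum_{k\le h}\gamma^kS_k(x,\sigma)>\theta$. For $|u|\le h$, let $f^t_u$ be the unit vector along $\sum_{j\in B_u}x_j$, or zero if this sum vanishes. Set the other decorations to zero. Bounding $V_t(z_j)$ below by the value along $\sigma_j$ gives $\sum_j\mu_jV_t(z_j)>\theta$. This contradiction proves (10).

*Step 2: two environments.* For $i\in\{1,2\}$, define $M_i$ as follows. Unspecified features are zero.

- At $s_0$, all actions lead to $s_1$.
- At $s_1$, action $i$ leads to $s_+$ and all other actions lead to $s_-$.
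- At $s_+$, action $1$ leads to an absorbing prize state, where every action has feature $\theta w$. The other actions lead to $s_2$.
- At $s_-$, all actions lead to $s_2$.
- At $s_2$, action $1$ has feature $\mathrm Ef^t_\emptyset$ and leads to $(t,\emptyset)$, with $t$ drawn as in (10). The other actions lead to an absorbing state $\bot$.
- At $(t,u)$, action $b$ has feature $f^t_{ub}$ and leads to $(t,ub)$. Beyond a fixed depth, where all decorations vanish, it leads to $\bot$.

Both environments are finite and have $\phi_{\max}\le1$.

The optimal value of any source at $s_2$ is nonnegative. If $a_j>0$, it is at least $a_j\mathrm EV_t(z_j)/(1-\gamma)$, which exceeds the prize's value $a_j\theta/(1-\gamma)$. So avoiding the prize at $s_+$ is optimal for every source, and strictly so when $a_j\ne0$. Choose source policies that avoid it.

For the target, $Q_w^*(s_0,1)=\gamma^3\theta/(1-\gamma)$, and all rewards outside the prize state are zero.

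*Step 3: arbitrary rules.* The source policies move from both $s_+$ and $s_-$ to $s_2$ with zero features. We can therefore use the same optimal source policies in $M_1$ and $M_2$, and their SFs agree everywhere. A zero-shot rule receives identical inputs in the two environments. For some $i\in\{1,2\}$, its policy started at $(s_0,1)$ chooses action $i$ at $s_1$ with probability at most $1/2$. Its normalized loss in $M_i$ is at least $\gamma^3\theta/2$.

*Step 4: GPI.* In $M_1$, give the actions $b\ne1$ at $s_1$ the feature $\zeta w$, for a small $\zeta>0$. Preferences at later states are unchanged. For every source policy avoiding the prize, $Q_w^{\pi_j}(s_1,1)=0$ and $Q_w^{\pi_j}(s_1,b)=\zeta$. Every GPI policy thus misses the prize, and its normalized loss at $(s_0,1)$ is at least $\gamma^3\theta-\zeta$.

Letting $\zeta\downarrow0$ and $\theta\uparrow D'(w)$ completes the proof. ∎

### A.3 Random sources

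From now on $\gamma\ge1/2$. Let $K$ have the law $\Pr(K=k)=(1-\gamma)\gamma^k$ for $k\ge0$, and put $g(m)=\mathrm E\min\{1,\sqrt{A^K/m}\}$.

**Lemma 2.** *For real $m,t\ge1$:*

*(a) $\gamma G(m)\le g(m)\le G(m)$, and $\mathrm E[K]\log A\le p$.*

*(b) $G(m)\ge\max\{m^{-1/2},m^{-1/p}\}$.*

*(c) $t^{-1/p}\le G(mt)/G(m)\le2t^{-1/(4p)}$.*

*Proof.* (a) We have $g(m)=\int_0^1\Pr(A^K\ge my^2)\,dy$. For $x>1$, the probability $\Pr(A^K\ge x)=\gamma^{\lceil\log_Ax\rceil}$ lies in $[\gamma x^{-1/p},x^{-1/p}]$. For $x\le1$ it equals $1$. Also, $\mathrm EK=\gamma/(1-\gamma)\le1/\log(1/\gamma)$.

(b) The integrand defining $G(m)$ equals $1$ on $(0,m^{-1/2}]$ and is everywhere at least $m^{-1/p}$.

(c) The lower bound holds pointwise for the integrands. For the upper bound, split the integral at $y=t^{-1/2}$ and use (b):

$$G(mt)=t^{-1/2}G(m)+m^{-1/p}\big(G(t)-t^{-1/2}\big)\le G(m)G(t).$$

Since $\min\{1,x\}\le x^{1/4}$ and $p\ge1$, we have $G(t)\le t^{-1/(4p)}\int_0^1y^{-1/(2p)}dy\le2t^{-1/(4p)}$. ∎

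Call $X$ *$b$-sub-Gaussian* if $\mathrm Ee^{tX}\le e^{b^2t^2/2}$ for all $t$. We use the following standard facts [14].

- A centered $b$-Lipschitz function of a standard Gaussian vector is $b$-sub-Gaussian. So is a centered variable supported in an interval of length $2b$.
- A $b$-sub-Gaussian variable exceeds $t\ge0$ with probability at most $e^{-t^2/(2b^2)}$. The expected maximum of $M$ such variables is at most $b\sqrt{2\log M}$.
- A binomial variable with mean $\nu$ is below $\nu/2$ with probability at most $e^{-\nu/8}$.

**Theorem 3.** *Let $\eta\in(0,1]$, $N\ge d$, $G(N)^2\le p/d$ and $n\ge100e^{25p/\eta^2}N$. With probability at least $1-2e^{-d}$, independent standard Gaussian sources satisfy $D(w)\le\eta\|w\|$ for all $w$.*

*Proof.* Put $\lambda=5\sqrt p/\eta\ge1$ and $m=\lceil12\lambda N\rceil\le12.5\lambda N$, so that $n\ge100e^{\lambda^2}N$. Fix a unit vector $v$ and write $w_j=a_jv+h_j$. The $h_j$ are independent standard Gaussians in $v^\perp$, independent of the $a_j$.

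*Step 1: selecting sources.* The Mills-ratio inequality gives

$$q:=\Pr(a_j\ge\lambda)\ge\frac{\lambda}{1+\lambda^2}\frac{e^{-\lambda^2/2}}{\sqrt{2\pi}}\ge\frac{e^{-\lambda^2/2}}{2\lambda\sqrt{2\pi}}.$$

Using $e^{\lambda^2/2}\ge e\lambda^2/2$, we obtain $nq\ge27\lambda N\ge2m$. So, except with probability $e^{-m/4}$, at least $m$ indices have $a_j\ge\lambda$.

Let $J$ consist of the first $m$ of them, and put $Z=\sum_{j\in J}a_j\ge m\lambda$. Take $c_j=1/Z$ and $\mu_j=a_j/Z$ on $J$, and zero elsewhere. Then

$$D(v)\le\frac{\|h\|_T}{m\lambda},\qquad h=(h_j)_{j\in J}.\tag{11}$$

*Step 2: bounding the tree norm.* Condition on all the $a_j$. Fix $k$ and put $M=A^k$. There are $M^m$ assignments of $J$ to the cells at level $k$. For each assignment, $S_k$ is a $\sqrt m$-Lipschitz function of $h$, with mean at most

$$\sum_u\sqrt{d|B_u|}\le\sqrt{dm\min\{M,m\}}.$$

Consequently,

$$\mathrm E\max_\sigma S_k(h,\sigma)\le m\sqrt d\,\min\{1,\sqrt{A^k/m}\}+m\sqrt{2k\log A}.$$

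Average over $k$ with the law of $K$. Jensen's inequality, Lemma 2(a) and $G(m)\le G(N)$ give

$$\mathrm E\|h\|_T\le m\big(\sqrt d\,G(m)+\sqrt{2p}\big)\le(1+\sqrt2)\,m\sqrt p.$$

By (3), $\|h\|_T$ is also $\sqrt m$-Lipschitz. It exceeds its mean by $m$ with probability at most $e^{-m/2}$. Together with (11), this gives

$$\Pr\Big(D(v)>\frac{1+(1+\sqrt2)\sqrt p}{\lambda}\Big)\le2e^{-m/4}\le2e^{-3\lambda d}.$$

*Step 3: all targets.* The unit sphere has a $(1/\lambda)$-net with at most $(1+2\lambda)^d\le e^{2\lambda d}$ points. Take a union bound over this net and use that $D$ is $1$-Lipschitz. With probability at least $1-2e^{-\lambda d}$, every unit $w$ satisfies

$$D(w)\le\frac{2+(1+\sqrt2)\sqrt p}{\lambda}\le\frac{5\sqrt p}\lambda=\eta.$$

Homogeneity extends this to all $w$. ∎

### A.4 The minimax rate

The lower bound rests on two limits to cancellation in the tree norm.

**Lemma 3.** *For every tuple $x$:*

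*(a) If $m\ge1$ and $|I|\le m$, then $\|x\|_T\ge\frac1{24}G(m)\sum_{j\in I}\|x_j\|$.*

*(b) $\|x\|_T\ge\frac1{14}\min\{1,\sqrt{p/d}\}\sum_j\|x_j\|$.*

*Proof.* We use the following consequence of Hölder's inequality:

$$\mathrm EX^4\le3(\mathrm EX^2)^2\quad\Longrightarrow\quad\mathrm E|X|\ge\sqrt{\mathrm EX^2/3}.\tag{12}$$

It applies to the Euclidean norm of a sum of fixed vectors with independent random signs, as one sees by expanding the fourth moment. It also applies to a coordinate of a uniform unit vector, whose second and fourth moments are $1/d$ and $3/(d(d+2))$.

(a) Choose all letters of the labelling independently and uniformly. Fix $k\ge1$ and put $M=A^k$. Then $\mathrm ES_k=M\,\mathrm E\|\sum_j\delta_jx_j\|$, where the $\delta_j$ are independent Bernoulli$(1/M)$ variables.

Let $\delta'$ be an independent copy. The difference $\delta_j-\delta_j'$ is distributed as a random sign times an independent Bernoulli$(\rho)$ variable $\beta_j$, where $\rho=2(M-1)/M^2\in[1/M,2/M]$. The triangle inequality, (12) and Cauchy–Schwarz give

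$$\mathrm E\Big\|\sum_j\delta_jx_j\Big\|\ge\frac1{2\sqrt3}\,\mathrm E\Big(\sum_j\beta_j\|x_j\|^2\Big)^{1/2}\ge\frac1{2\sqrt3}\,\mathrm E\,\frac{\sum_{j\in I}\beta_j\|x_j\|}{(\sum_{i\in I}\beta_i)^{1/2}},$$

with $0/0=0$. In the $j$th term, condition on $\beta_j=1$ and apply Jensen's inequality. The last expectation is then at least $\rho(1+\rho m)^{-1/2}\sum_{j\in I}\|x_j\|$. Since $M\rho\ge1$ and $1+\rho m\le3\max\{1,m/M\}$,

$$\mathrm ES_k\ge\tfrac16\min\{1,\sqrt{A^k/m}\}\sum_{j\in I}\|x_j\|.$$

To finish, note that $(1-\gamma)\sum_{k\ge1}\gamma^k\min\{1,\sqrt{A^k/m}\}\ge\gamma g(m)\ge G(m)/4$.

(b) Put $k=\lceil1/\log(1/\gamma)\rceil$ and $r=\min\{d,\lfloor p\rfloor\}$. Then $\gamma^k\ge1/(2e)$ and $A^k\ge e^p\ge2^r$.

Take a uniformly random orthonormal frame $e_1,\dots,e_r$. Encode the sign pattern of $(e_i^\top x_j)_{i\le r}$ in the first $k$ letters of $\sigma_j$. Projecting each cell sum on the corresponding unit vector $r^{-1/2}\sum_i\pm e_i$ gives

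$$S_k\ge r^{-1/2}\sum_{j}\sum_{i\le r}|e_i^\top x_j|.$$

By (12), $\mathrm ES_k\ge\sqrt{r/(3d)}\sum_j\|x_j\|$. By (3), $\|x\|_T\ge\gamma^kS_k$. The claim follows from $r\ge\min\{d,p\}/2$ and $2e\sqrt6<14$. ∎

**Theorem 4.** *With $R=p/(dG(n)^2)$,*

$$L(n,d)\asymp n^{-1/(d-1)}\Big(\min\{1,\sqrt{p/d}\}+(\log(2+R))^{-1/2}\Big).$$

*A single environment forces normalized loss at least $L(n,d)/9$ for every choice of $n$ nonzero sources.*

*Proof.* Write $\omega_d$ for the volume of the unit ball in $\mathbb R^d$. For the upper bounds it suffices, by Theorem 1, to bound $D$ on the unit sphere.

*Step 1: upper bound for $n\ge600^{d-1}$.* Put $\delta=300n^{-1/(d-1)}\le1/2$ and $h=\delta/\sqrt d$. Use as sources the points of $h\mathbb Z^d$ within distance $\delta$ of the unit sphere. Their lattice cubes lie in the shell with radii $1\pm2\delta$. Since $\omega_d\le(2\pi e/d)^{d/2}$, their number is at most

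$$h^{-d}\omega_d\cdot4\delta d\,2^{d-1}\le17^d\delta^{1-d}\le(300/\delta)^{d-1}=n.$$

Given a unit $w$, round its coordinates independently to adjacent multiples of $h$, preserving their means. The result $W$ is a source with $\|W-w\|\le\delta$, so $D(w)\le\delta$.

Next take $c_j=\mu_j=\Pr(W=w_j)$. For any labelling, let $f_u$ be a unit vector along the sum in cell $u$. Each $f_u^\top(W-w)$ is $(h/2)$-sub-Gaussian, so

$$S_k\le\mathrm E\max_{u\in\mathcal A^k}f_u^\top(W-w)\le\frac h2\sqrt{2k\log A}.$$

Lemma 2(a) gives $D(w)\le h\sqrt{p/2}$. Thus $D(w)\le\delta\min\{1,\sqrt{p/d}\}$, as required.

*Step 2: upper bound for $n<600^{d-1}$.* Here $n^{-1/(d-1)}\asymp1$. If $d\le p$ or $R<e^{100}$, the bound $D\le1$ suffices. Otherwise put

$$\eta=\frac{10}{\sqrt{\log R}}\le1,\qquad N=\frac{n}{100R^{p/4}},$$

so that $n=100e^{25p/\eta^2}N$. Lemma 2(b) gives

$$n\ge(Rd/p)^{\max\{1,p/2\}}\ge R^{p/2}d/p.$$

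Hence $N\ge R^{p/4}d/(100p)\ge d$. Lemma 2(c) gives

$$G(N)\le100R^{1/4}G(n)\le R^{1/2}G(n)=\sqrt{p/d}.$$

Theorem 3 therefore supplies sources with $D\le10/\sqrt{\log R}$ on the sphere.

*Step 3: the first term of the lower bound.* By (9), it suffices to find a unit target with large $D'$. This quantity ignores zero sources, is unchanged by positive rescaling of sources, and cannot increase when sources are added. We may thus assume that all $n$ sources are unit vectors.

Let $\rho$ be the largest distance from a unit vector to the union of the lines $\mathbb Rw_j$. The unit ball is covered by $n$ cylinders of radius $\rho$ and length $2$, and it contains a double cone of volume $2\omega_{d-1}/d$. Thus $2\omega_{d-1}/d\le2n\omega_{d-1}\rho^{d-1}$. Since $d\le2^{d-1}$,

$$\rho\ge\tfrac12n^{-1/(d-1)}.\tag{13}$$

For a target attaining $\rho$, every $z_j$ in (8) has norm at least $\rho$. Lemma 3(b) gives

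$$D'(w)\gtrsim n^{-1/(d-1)}\min\{1,\sqrt{p/d}\}.$$

*Step 4: the second term of the lower bound.* If $d\le p$, the first term in (7) dominates the second up to a constant. The same is true if $d>p$ and $\log(2n)>d/8$. Indeed, writing $y=d/p>1$, Lemma 2(c) gives

$$R\ge\frac{n^{1/(2p)}}{4y}\ge\frac{e^{y/16}}{6y},$$

so $\log(2+R)\gtrsim y$.

It remains to treat $d>p$ and $\log(2n)\le d/8$. For a uniform unit target, the even moments of $\sqrt d\,a_j$ are at most those of a standard Gaussian. Hence $\mathrm Ee^{da_j^2/4}\le\sqrt2$, and we can fix a target with $\sum_je^{da_j^2/4}\le2n$. Order the sources so that $a_1\ge a_2\ge\cdots$. For $j\in J_+$ we then have $je^{da_j^2/4}\le2n$, that is,

$$a_j\le2\sqrt{\log(2n/j)/d}\le1/\sqrt2.$$

In particular, $\|z_j\|=\sqrt{1-a_j^2}/a_j\ge1/(\sqrt2a_j)$.

If $J_+$ is empty, then $D'=1$ and we are done. Otherwise take any $\mu$ in (8). Put $x_j=\mu_jz_j$ on $J_+$ and $x_j=0$ elsewhere, and let $T=\|x\|_T$. Then

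$$1=\sum_j\mu_j\le\sqrt{8/d}\,\sum_j\|x_j\|\sqrt{\log(2n/j)}.\tag{14}$$

For integers $i\ge0$ let $m_i=n(2+R)^{-2pi}$. We claim that

$$\sum_{j\le m_i}\|x_j\|\lesssim2^{-i/2}\,T\sqrt{d/p}.\tag{15}$$

For $i=0$ this is Lemma 3(b), and for $m_i<1$ the sum is empty. In the remaining cases, Lemma 2(c) gives

$$\frac1{G(m_i)}\le\frac{2(2+R)^{-i/2}}{G(n)}=2(2+R)^{-i/2}\sqrt{Rd/p}\le2\cdot2^{-(i-1)/2}\sqrt{d/p},$$

and Lemma 3(a) proves (15).

For $m_{i+1}<j\le m_i$ we have $\log(2n/j)\le3p(i+1)\log(2+R)$. Splitting (14) into these ranges and using (15) yields

$$1\lesssim T\sqrt{\log(2+R)}\sum_{i\ge0}2^{-i/2}\sqrt{i+1}\lesssim T\sqrt{\log(2+R)}.$$

Since $\mu$ was arbitrary, $D'(w)\gtrsim(\log(2+R))^{-1/2}$. This completes the proof of (7).

*Step 5: a single environment.* Write $L=L(n,d)$, which is positive by Step 3. Positive rescaling preserves optimal policies, so it suffices to consider tuples of $n$ unit sources.

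For each such tuple, Theorem 1 gives $\sup_{\|w\|=1}\gamma^3D(w)\ge\gamma^2L/2\ge L/8$. By continuity of $D$, there is a unit target $w$ with $\gamma^3D(w)>L/9$ and all $a_j\ne0$. Build the environment from Step 4 of the proof of Theorem 2, choosing $\theta$ and $\zeta$ so that $\gamma^3\theta-\zeta>L/9$.

In this environment every source strictly prefers to avoid the prize. Optimal action values are continuous in the task, so the same holds on an open neighborhood of the source tuple. Throughout that neighborhood, GPI has normalized loss above $L/9$ on the same target $w$, whichever optimal source policies are used.

The set of tuples of unit sources is compact, so finitely many such neighborhoods cover it. The disjoint union of the corresponding environments has the required property. ∎

**Corollary 1.** *For fixed $A$, $\gamma\ge1/2$ and $0<\eta<\eta_0$, the least $n$ with $L(n,d)\le\eta$ has order $d$, $d\log^2d$ or $d^{p/2}$, according as $\gamma^2A<1$, $\gamma^2A=1$ or $\gamma^2A>1$.*

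*Proof.* The three cases are $p<2$, $p=2$ and $p>2$. By (6), the least $m$ with $G(m)^2\le p/d$ has the stated order. Theorem 3 with accuracy $\eta/2$, together with Theorem 1, gives the upper bound.

In particular, for large $d$ the least $n$ is at most $2^{d-1}$. Theorem 4 then gives $\eta\gtrsim(\log(2+R))^{-1/2}$. If $\eta_0$ is a sufficiently small absolute constant, this forces $R\ge1$. Equivalently, $G(n)^2\le p/d$, which is the lower bound. ∎
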